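# The Price of Non-Anticipativity in Stochastic Capacity Expansion

Claude

*Autonomous unpublished manuscript*

*Subject Classifications: Analysis of algorithms: worst-case bounds, randomized rounding. Facilities/equipment planning: capacity expansion. Programming: stochastic, integer.*

**Abstract**

Multi-stage stochastic capacity expansion problems are often attacked by planning for each scenario separately and then reconciling the plans. This paper asks how much the reconciliation can cost when the scenario problems are treated exactly. We use the model of Ahmed & Sahinidis (2003), with $m$ facilities, $n\ge2$ periods, non-negative costs, fixed charges and bounded expansions. We compare the optimal value with the Lagrangian bound obtained by dualizing non-anticipativity. The ratio never exceeds $m+1$, whatever the scenario tree and the number of products. As $m$ grows, its worst-case value is $\frac{n-1}{2n}\,m+O(\sqrt{m\ln m})$, uniformly in $n$. For a single facility whose expansion bounds are non-binding, the worst-case ratio is exactly $e/(e-1)$ for every $n\ge 2$. The same constant is the integrality gap of the scenario-wise $(\ell,S)$ inequalities for this case, in which there are no holding costs.

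## 1 Introduction

A firm that adds capacity under uncertain demand must commit to each expansion before it knows which future will occur. In a scenario model, this requirement is the only link between the scenarios. Without it, the problem splits into deterministic problems for which good formulations and algorithms are available. Many solution methods therefore drop the requirement first and restore it later.

Ahmed & Sahinidis (2003) followed this plan for a multi-facility model with fixed charges. They solve a linear relaxation, make each scenario integral by shifting capacity to earlier periods, and restore non-anticipativity by *capacity bundling*, which installs at each node the largest expansion requested by any scenario through it. They prove asymptotic optimality on random instances as the horizon grows. Huang & Ahmed (2009) obtained additive guarantees and asymptotic optimality for a related model with integer capacities and linear prices. Stronger relaxations were developed by Ahmed, King & Parija (2003) and by Guan, Ahmed, Nemhauser & Miller (2006). The latter applied the $(\ell,S)$ inequalities of Barany, Van Roy & Wolsey (1984) along scenario paths and extended them across scenarios.

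The strongest relaxation that treats scenarios one at a time is the Lagrangian dual of non-anticipativity (Carøe & Schultz 1999). Dentcheva & Römisch (2004) compared its gap with those of other decompositions. Dey, Molinaro & Wang (2018) analyzed scenario-specific cuts for two-stage covering problems and obtained a worst-case factor equal to the number of scenarios. Cifuentes, Dey & Xu (2024) gave multiplicative bounds for a hierarchy of strengthened duals of binary packing and covering problems. Dey, Molinaro & Xu (2026) studied random two-stage packing problems. A bound that grows with the number of scenarios says little about a multi-stage tree, where that number is typically exponential in the horizon.

In approximation algorithms, multi-stage covering problems have been handled by rounding a relaxation as the stages unfold (Swamy & Shmoys 2012, Byrka & Srinivasan 2018; see also Byrka & Shin 2025). For capacitated covering, Carr, Fleischer, Leung & Phillips (2000) obtained a factor of 2 for a single knapsack constraint, and Carnes & Shmoys (2015) did so for deterministic single-item lot-sizing. Chan, Grant, Könemann & Sharpe (2012) obtained constant factors for capacitated covering on trees. These results do not treat several facilities that serve many products through a costly allocation.

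In this paper, we determine the loss that no bundling procedure can avoid. Let $\Gamma(m,n)$ be the worst-case ratio of the optimal value to the Lagrangian bound, over instances with $m$ facilities, $n$ periods and non-negative data. We show that $\Gamma(m,n)\le m+1$ and that, for $m,n\ge2$,

$$\frac{n-1}{2n}\,m\ \le\ \Gamma(m,n)\ \le\ \frac{n-1}{2n}\,m+300\sqrt{m\ln m}.$$

Thus, for large $m$, passing from two periods to an arbitrarily long horizon only doubles the worst case, from about $m/4$ to about $m/2$. For one facility with non-binding expansion bounds, the horizon has no effect at all: the worst case is $e/(e-1)$ for every $n\ge2$. That special case can be solved in time polynomial in the tree size (Guan & Miller 2008), but we know of no earlier determination of the gap of its scenario-wise relaxation. Our results concern the strength of the bound. We do not claim that the bound can be computed in polynomial time in general.

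Section 2 states the problem and its relaxation. Section 3 gives a rounding scheme with factor $m+1$. Section 4 refines the scheme and proves the matching lower bound. Section 5 treats a single facility.

## 2 Problem Statement

We write the model of Ahmed & Sahinidis (2003) with one decision vector for each node of the scenario tree, so that non-anticipativity is implicit. All parameters are finite and non-negative.

**Sets and indices:**

- $i=1,\dots,m$ indexes facilities, and $j$ indexes product families;
- $v,w$ are nodes of a finite tree whose leaves all lie in period $n$;
- $t(v)$ is the period of $v$, and $P(v)$ is the path from the root to $v$, inclusive;
- $s$ denotes a leaf, or the scenario ending there.

**Parameters:**

- $p_v>0$ is the probability of node $v$, and $d_{jv}$ is the demand;
- $\alpha_{iv}$, $\beta_{iv}$ and $\delta_{ijv}$ are the unit expansion, fixed expansion and unit allocation costs;
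- $\mu_{ij}>0$ is the yield, defined when facility $i$ can produce family $j$;
- $U_{it}$ is the expansion bound, and $X_{i0}$ is the initial capacity. We write $U_{iv}=U_{i,t(v)}$.

**Variables:**

- $X_{iv}$ is the capacity added, and $Y_{iv}$ is the set-up indicator;
- $W_{ijv}$ is the capacity allocated, defined for the same pairs as $\mu_{ij}$.

Let $x_v=(X_v,Y_v,W_v)$ and $f_v(x_v)=\sum_i\big(\alpha_{iv}X_{iv}+\beta_{iv}Y_{iv}+\sum_j\delta_{ijv}W_{ijv}\big)$. The problem is

$$\text{(SCAP)}:\qquad z^{IP}=\min\ f(x)=\sum_v p_vf_v(x_v)$$

subject to, for all $i$, $j$ and $v$,

$$0\le X_{iv}\le U_{iv}Y_{iv},\qquad Y_{iv}\in\{0,1\},\tag{1}$$

$$\sum_j W_{ijv}\le X_{i0}+\sum_{w\in P(v)}X_{iw},\tag{2}$$

$$\sum_i\mu_{ij}W_{ijv}=d_{jv},\qquad W_{ijv}\ge0.\tag{3}$$

We consider only feasible instances. Let $\mathcal X^s$ be the compact set of *plans* $(x_w)_{w\in P(s)}$ that satisfy (1)–(3) at the nodes of $P(s)$. Define

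$$z^{D}=\min\big\{f(\bar x):\ (\bar x_w)_{w\in P(s)}\in\operatorname{conv}\mathcal X^s\ \text{ for every } s\big\}.\tag{4}$$

This is the best bound obtainable by dualizing non-anticipativity and solving every scenario problem exactly (Carøe & Schultz 1999, Dentcheva & Römisch 2004). We use only the form (4). Finally, $\Gamma(m,n)$ is the supremum of $z^{IP}/z^D$ over instances with $m$ facilities, $n$ periods and $z^D>0$.

## 3 A Rounding Scheme

In this section, we turn a feasible point $\bar x$ of (4) into a random feasible solution of (SCAP). The scheme has a rate parameter $\gamma\ge1$ and three phases:

I. Represent $\bar x$, in each scenario, as the mean of a random plan.

II. Choose the expansions, using at each node only the values of $\bar x$ on the path to that node.

III. Obtain the allocations by averaging those plans that the chosen expansions can imitate.

### 3.1 Phase I: Constructing the lotteries

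By (4), each scenario $s$ has a finitely supported random plan $\tilde x\in\mathcal X^s$ with mean $(\bar x_w)_{w\in P(s)}$. We call it the *lottery* of $s$. Lotteries of different scenarios agree in their means at common nodes, but need not agree in any other way.

We call a pair $(i,v)$ an *option*. Options with $\bar Y_{iv}=0$ are used neither by the lotteries nor by our scheme, and we ignore them.

Capacity bundling is too expensive in this setting. If $k$ scenarios through $v$ draw their plans independently, then taking the maximum opens $(i,v)$ with probability $1-(1-\bar Y_{iv})^k$, which tends to one.

### 3.2 Phase II: Constructing the expansions

We use a procedure that we call *leveling*. It is a continuous form of list scheduling (Graham 1966), and is related to the bucketing argument of Carr et al. (2000). Unlike bucketing, it does not sort its input.

The input is a sequence of lots, with sizes $u_l\ge0$ and probabilities $q_l\in[0,1]$. The procedure maintains a step function $c_l$ on $[0,1)$, starting from $c_0=0$.

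1. Choose a set $B_l\subseteq[0,1)$ of length $q_l$ on which $c_{l-1}$ is lowest, resolving ties from the left. Take $B_l$ to be a finite union of intervals of the form $[y,y')$.
2. Set $c_l=c_{l-1}+u_l\mathbf 1_{B_l}$.

A single uniform point $\omega\in[0,1)$ is drawn, and lot $l$ is *selected* if $\omega\in B_l$. This happens with probability $q_l$. After $k$ lots, we call $c=c_k(\omega)$ the *load*, and

$$\xi=\sum_{l\le k:\ u_l>c}q_l$$

the *excess*.

**Lemma 3.1** *After $k$ lots, statements (a) and (b) hold for every $\omega$, and (c) holds for uniform $\omega$.*

*(a) $\sum_{l\le k}q_l\min\{u_l,D\}\le c+D$ for all $D\ge0$.*

*(b) $\xi<1$, and $\sum_{l\le k:\,u_l\le c}q_lu_l\le(2-\xi)c$.*

*(c) $\mathbb E\,\xi\le k/(2k+2)$.*

**Proof:** Fix $\omega$. For another point $\omega'$, let $T(\omega')$ be the sum of $\min\{u_l,D\}$ over the lots given to $\omega'$. If all these lots are also given to $\omega$, then $T(\omega')\le c$. Otherwise, let $l$ be the last lot given to $\omega'$ but not to $\omega$. Then $c_{l-1}(\omega')\le c_{l-1}(\omega)=c_l(\omega)$, and so

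$$T(\omega')\le c_{l-1}(\omega')+D+c_k(\omega)-c_l(\omega)\le c+D.$$

Integrating over $\omega'$ proves (a). Taking $D=c$ gives the second part of (b).

Now fix $D>0$. The set $B_l$ either contains $\{c_{l-1}<D\}$ or is contained in it. A lot with $u_l\ge D$ therefore reduces the length of this set by $q_l$, or empties it. Hence

$$\Pr(c_k<D)\le\Big(1-\sum_{l\le k:\,u_l\ge D}q_l\Big)^+.\tag{5}$$

If $\xi>0$, take for $D$ the smallest lot size exceeding $c$. The set $\{c_k<D\}$ contains $\omega$, so it has positive length. By (5), $\xi<1$.

For (c), relabel the lots in order of non-increasing size, and let $Q_l=q_1+\dots+q_l$. Let $r$ be the largest index with $Q_r\le1$, and put $q_0=1-Q_r$. By (5),

$$\mathbb E\,\xi=\sum_lq_l\Pr(c<u_l)\le\sum_{l=1}^rq_l(1-Q_l)=\frac12\Big(1-\sum_{l=0}^rq_l^2\Big)\le\frac12\Big(1-\frac1{r+1}\Big).$$

Since $r\le k$, the claim follows. □

Phase II treats the options as follows.

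- An option is *heavy* if $\gamma\bar Y_{iv}\ge1$. Set $Y_{iv}=1$ and $X_{iv}=\min\{U_{iv},\gamma\bar X_{iv}\}$. A heavy option is *full* if $X_{iv}=U_{iv}$.
- Any other option is *light*. It defines a lot of size $u_{iv}=\bar X_{iv}/\bar Y_{iv}\le U_{iv}$ and probability $q_{iv}=\gamma\bar Y_{iv}$. Draw independent points $\omega_1,\dots,\omega_m$. Along every path, apply leveling with $\omega_i$ to the light options of facility $i$, in order of time. Set $(X_{iv},Y_{iv})=(u_{iv},1)$ if the lot is selected, and $(0,0)$ otherwise.

Leveling never looks at later lots, so all paths through $v$ make the same decision at $v$. Constraint (1) holds, and

$$\mathbb E\,X_{iv}\le\gamma\bar X_{iv},\qquad\mathbb E\,Y_{iv}\le\gamma\bar Y_{iv}.\tag{6}$$

Let $c_{iv}$ and $\xi_{iv}$ be the load and excess of facility $i$ after the path $P(v)$ has been processed.

### 3.3 Phase III: Constructing the allocations

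Fix the outcome of Phase II, a node $v$, and the lottery of any one scenario through $v$. Probabilities in this subsection refer to that lottery. Call a light option $(i,w)$ with $w\in P(v)$ *exposed* if $u_{iw}>c_{iv}$. Let $\mathcal E$ be the event that the lottery opens no exposed option. By the union bound,

$$\Pr(\mathcal E)\ge\rho:=1-\frac1\gamma\sum_i\xi_{iv}.$$

We set $W_v=\mathbb E[\tilde W_v\mid\mathcal E]$.

**Proposition 3.2** *If $\gamma=m+1$, then $W_v$ is well defined, satisfies (2) and (3), and obeys $W_v\le\gamma\bar W_v$.*

**Proof:** Every excess is less than one. Thus, for each $i$,

$$\gamma\rho=m+1-\sum_h\xi_{hv}\ge2-\xi_{iv}>1.$$

In particular, $\Pr(\mathcal E)>0$ and $W_v\le\bar W_v/\rho\le\gamma\bar W_v$. Constraint (3) is preserved by averaging.

For (2), it suffices to show that $\sum_{w\in P(v)}\mathbb E[\tilde X_{iw}\mid\mathcal E]\le\sum_{w\in P(v)}X_{iw}$. An exposed option contributes zero on the left. A full option contributes at most $U_{iw}=X_{iw}$. Any other heavy option contributes at most $\bar X_{iw}/\rho\le\gamma\bar X_{iw}=X_{iw}$. By Lemma 3.1(b), the remaining light options contribute at most

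$$\frac1{\gamma\rho}\sum_{w:\ u_{iw}\le c_{iv}}q_{iw}u_{iw}\le\frac{2-\xi_{iv}}{\gamma\rho}\,c_{iv}\le c_{iv}.$$

This is the capacity installed through light options. □

Combining Proposition 3.2 with (6) gives the first result.

**Theorem 3.3** *Every instance of (SCAP) with $m$ facilities satisfies $z^{IP}\le(m+1)z^D$.*

## 4 Worst-Case Analysis

Throughout this section, $n\ge2$ and $\kappa=(n-1)/(2n)$, so that $1/4\le\kappa<1/2$.

We begin with the lower bound. Its combinatorial core is modeled on the examples of Aharoni, Holzman & Krivelevich (1996), which show that Lovász's factor $m/2$ for covering $m$-partite hypergraphs is tight.

**Proposition 4.1** *For all $m\ge1$, we have $\Gamma(m,n)\ge\kappa m+1/n$.*

**Proof:** Let $L=n-1$, $k=\lceil mL/2\rceil$ and $M=2m+1$. The first $L$ periods have one node each and no demand. In period $t\le L$, every facility has $U_{it}=M^t$ and $\beta_{it}=t$. All other costs, the initial capacities and the bounds $U_{in}$ are zero.

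There is one scenario and one product family for each vector $r\in\{0,\dots,L\}^m$ with $\sum_ir_i=k$. Scenario $r$ has unit demand for family $r$ in period $n$, and no other demand. Facility $i$ can produce this family if $r_i\ge1$, with yield $M^{-(L-r_i+1)}$.

Scenario $r$ can be served by building any one of the $k$ options $(i,t)$ with $L-r_i<t\le L$ to its bound. Consider the lottery that builds one of these uniformly at random, and builds every other option of the first $L$ periods to its bound with probability $1/k$. Its means are $\bar Y_{it}=1/k$ and $\bar X_{it}=M^t/k$, independently of $r$. Hence

$$z^D\le\frac{mL(L+1)}{2k}.$$

In a feasible solution of (SCAP), let $\ell_i$ be the last period in which facility $i$ receives capacity, or zero if there is none. Its capacity is less than $2M^{\ell_i}$. Suppose that $\sum_i(L-\ell_i)\ge k$. Then some scenario has $r_i\le L-\ell_i$ for all $i$, and its output is at most $2m/M<1$. This is impossible, so $z^{IP}\ge\sum_i\ell_i\ge mL-k+1$.

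Since $k(mL-k+1)\ge mL(mL+2)/4$, the ratio is at least $(mL+2)/(2n)=\kappa m+1/n$. □

These instances have very many scenarios and families, and widely spread expansion bounds. We do not claim the same lower bound when these quantities are restricted.

For the upper bound, observe that Theorem 3.3 uses only $\xi<1$. Before the last period, Lemma 3.1(c) shows that the mean excess is at most $\kappa$. To exploit this, we must repair the rare nodes at which the total excess is large, and we must treat the last period differently.

Let $m\ge2$ and $\varepsilon=40\sqrt{\ln m/m}$. In the next two lemmas, we assume $\varepsilon\le1/6$, which implies $\ln m>10$. Put $\gamma=\kappa m/(1-3\varepsilon)$. Then

$$m/4\le\gamma\le\kappa m+3\varepsilon m,\qquad 1/\varepsilon\le\gamma/2.\tag{7}$$

In periods $1,\dots,n-1$, run Phase II at rate $\gamma$. Call a node $v$ *flagged* if $\sum_i\xi_{iv}>(1-2\varepsilon)\gamma$.

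For each facility, run a second leveling with a fresh independent point $\omega_i'$. Its input consists of the light options at flagged nodes, with the same sizes and with probabilities $\min\{1,m\bar Y_{iv}/\varepsilon\}$. Denote its load by $c'_{iv}$. A light option is built, once, if either leveling selects it. The quantities $c_{iv}$ and $\xi_{iv}$, and hence the flags, still refer to the first leveling alone. All decisions at $v$ remain determined by the random points and the path $P(v)$.

Put $\lambda_{iv}=\max\{c_{iv},c'_{iv}\}$. We now call a light option $(i,w)$ on $P(v)$ *exposed* if $u_{iw}>\lambda_{iv}$. Let $R_{iv}$ be the set of nodes $w\in P(v)$ at which $(i,w)$ is neither full nor exposed. Let $V_{iv}=\sum_{w\in R_{iv}}\bar X_{iw}$, and let $F_{iv}$ be the total capacity of the full options of facility $i$ on $P(v)$.

**Lemma 4.2** *Let $t(v)\le n-1$. Then (6) holds at $v$ with $\gamma+1/\varepsilon$ in place of $\gamma$. Moreover, in every outcome:*

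*(a) the values $\bar Y_{iw}$ of all exposed options sum to at most $1-\varepsilon$;*

*(b) $\sum_{w\in P(v)}X_{iw}\ge F_{iv}+\gamma V_{iv}/2$ for every $i$.*

**Proof:** The variables $\xi_{1v},\dots,\xi_{mv}$ are independent and lie in $[0,1]$. By Lemma 3.1(c), their sum has mean at most $\kappa m=(1-3\varepsilon)\gamma$. Hoeffding's inequality gives

$$\Pr(v\text{ is flagged})\le\exp(-2\varepsilon^2\gamma^2/m)\le\exp(-\varepsilon^2m/8)\le1/m.$$

Given $\omega_1,\dots,\omega_m$, the input of the second leveling is fixed. It therefore selects $(i,v)$ with overall probability at most $\bar Y_{iv}/\varepsilon$. This proves the first claim.

For (a), let $w$ be the last unflagged node on $P(v)$. An exposed option of facility $i$ at or before $w$ has size greater than $c_{iv}\ge c_{iw}$. The values $\bar Y$ of all such options sum to at most $\sum_i\xi_{iw}/\gamma\le1-2\varepsilon$.

Every later exposed option lies at a flagged node and has size greater than $c'_{iv}$. By Lemma 3.1(b), the second-leveling probabilities of these options sum to less than one for each facility. None of these probabilities is then truncated at one, so the values $\bar Y$ sum to less than $\varepsilon/m$ for each facility. Adding the two parts proves (a). If every node of $P(v)$ is flagged, only the second part is present.

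For (b), a heavy option that is not full installs $\gamma\bar X_{iw}$. The light options together install at least $\lambda_{iv}$. Lemma 3.1(a), applied to the first leveling with $D=\lambda_{iv}$, gives

$$\gamma\sum_{w\in R_{iv},\ \text{light}}\bar X_{iw}\le c_{iv}+\lambda_{iv}\le2\lambda_{iv}.\qquad\square$$

**Lemma 4.3** *Every outcome of the above construction extends to a feasible solution of (SCAP) such that $W_v\le\gamma\bar W_v$ when $t(v)<n$, and $f_s(x_s)\le\gamma f_s(\bar x_s)$ at every leaf $s$.*

**Proof:** Fix the outcome, a node $v$ with $t(v)<n$, and the lottery of a scenario through $v$. Let $\mathcal E$ be the event that the lottery opens no exposed option. By Lemma 4.2(a), $\Pr(\mathcal E)\ge\varepsilon$. Put $Z_i=\sum_{w\in R_{iv}}\tilde X_{iw}$, which has mean $V_{iv}$. On $\mathcal E$,

$$\sum_{w\in P(v)}\tilde X_{iw}\le F_{iv}+Z_i.\tag{8}$$

By (7), $\mathbb E[Z_i\mid\mathcal E]\le V_{iv}/\varepsilon\le\gamma V_{iv}/2$. Thus $W_v=\mathbb E[\tilde W_v\mid\mathcal E]$ is feasible by Lemma 4.2(b), and $W_v\le\bar W_v/\varepsilon\le\gamma\bar W_v$.

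Next, let $s$ be a leaf with parent $v$, and use the lottery of $s$. Let $\mathcal E'$ be the part of $\mathcal E$ on which

$$Z_i\le4mV_{iv}/\varepsilon\ \text{ for all }i,\qquad f_s(\tilde x_s)\le4f_s(\bar x_s)/\varepsilon.$$

Markov's inequality gives $\Pr(\mathcal E')\ge\varepsilon-\varepsilon/4-\varepsilon/4=\varepsilon/2$. Draw $k=\lceil96/\varepsilon\rceil$ independent plans from the lottery conditioned on $\mathcal E'$. Note that $k\le97/\varepsilon\le\sqrt m$.

If $V_{iv}=0$, then $Z_i=0$ in every plan. Otherwise, $\varepsilon Z_i/(4mV_{iv})$ lies in $[0,1]$ and has conditional mean at most $1/(2m)$. By the Chernoff bound, the sum of its $k$ copies is at least 3 with probability at most $(ek/(6m))^3<1/m$. Hence there are $k$ plans in $\mathcal E'$ such that, for every $i$, the average of $Z_i$ is at most

$$\frac{12mV_{iv}}{\varepsilon k}\le\frac{mV_{iv}}8\le\frac{\gamma V_{iv}}2.$$

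Let $X_s$ and $W_s$ be the averages of the last-period decisions of these plans. Let $Y_s$ be the componentwise maximum of their last-period set-ups. Then (1) and (3) hold at $s$. Averaging (2) over the plans, and using (8) and Lemma 4.2(b), gives (2). Finally,

$$f_s(x_s)\le\frac{4k}\varepsilon f_s(\bar x_s)\le\frac{388}{\varepsilon^2}f_s(\bar x_s)\le\frac m4f_s(\bar x_s)\le\gamma f_s(\bar x_s).\qquad\square$$

**Theorem 4.4** *For all $m,n\ge2$,*

$$\frac{n-1}{2n}\,m+\frac1n\ \le\ \Gamma(m,n)\ \le\ \frac{n-1}{2n}\,m+300\sqrt{m\ln m}.$$

**Proof:** The lower bound is Proposition 4.1. If $\varepsilon\le1/6$, Lemmas 4.2 and 4.3 give a feasible solution of expected cost at most $(\gamma+1/\varepsilon)f(\bar x)$. By (7),

$$\gamma+1/\varepsilon\le\kappa m+121\sqrt{m\ln m}.$$

If $\varepsilon>1/6$, then $m<240\sqrt{m\ln m}$. Theorem 3.3 then suffices, because $m+1\le\kappa m+5m/4$. □

The constant 300 has not been optimized, and Theorem 3.3 is the better upper bound unless $m$ is very large.

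## 5 Capacity Expansion of a Single Facility

Let $m=1$, and drop the index $i$. Constraint (3) determines the allocations, whose cost is a non-negative constant. The remaining condition is

$$\sum_{w\in P(v)}X_w\ge r_v:=\Big(\sum_jd_{jv}/\mu_j-X_0\Big)^+.$$

We call the expansion bounds *non-binding* if $U_t\ge R:=\max_vr_v$ for all $t$.

Every plan satisfies

$$\sum_{w\in P(v)}\min\{X_w,\ r_vY_w\}\ge r_v\tag{9}$$

at each node of its path. Indeed, either one expansion is at least $r_v$, or every minimum equals $X_w$. The left side is concave, so (9) also holds for every feasible point of (4).

We shall round any point $(\bar X,\bar Y)$ with $0\le\bar X_v\le U_v\bar Y_v$ that satisfies (9). Put $a=1/e$ and $b=1-1/e$. Along each path, we maintain two functions of the capacity level $z>0$. The ratio $g(z)/b$ will be the probability that the capacity exceeds $z$. The function $\sigma(z)$ is a reserve, and the levels with the smallest reserve are served first. The analysis by a remaining-volume invariant is in the spirit of preemptive on-line scheduling (Chen, van Vliet & Woeginger 1995).

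Initially, $g=0$ and $\sigma(z)=az$. At a node $v$, write $x=\bar X_v$ and $y=\bar Y_v$. If $x=0$, nothing changes. Otherwise, perform the following steps.

1. For a threshold $\theta$, define
$$\psi(z)=\min\Big\{y,\ \frac{(\theta-\sigma(z))^+}z\Big\},\qquad\varphi(z)=\min\{b-g(z),\ \psi(z)\}.$$
Choose the smallest $\theta$ for which $\int_0^\infty\varphi(z)\,dz=x$.
2. Replace $g$ and $\sigma$ by
$$g'=g+\varphi=\min\{b,\ g+\psi\},$$
$$\sigma'(z)=\max\Big\{\sigma(z)-x,\ \min\{\theta-x,\ \sigma(z)+(yz-x)^+\}\Big\}.$$

These steps preserve the following properties. The function $g$ is continuous and non-increasing, takes values in $[0,b]$, and vanishes for large $z$. The function $\sigma$ is continuous and non-decreasing, and $\sigma(z)-az$ is bounded below. It follows that $\psi$ is continuous and non-increasing, and vanishes for large $z$.

The threshold exists because the integral in Step 1 is continuous and non-decreasing in $\theta$, is zero for small $\theta$, and tends to infinity with $\theta$.

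**Lemma 5.1** *After $P(v)$ has been processed, let $h(z)=\sum_{w\in P(v)}\min\{\bar X_w,z\bar Y_w\}$. Then:*

*(a) $\sigma(z)\le z(g(z)+a)-h(z)$ whenever $g(z)<b$;*

*(b) for every $\nu\ge0$,*
$$\Lambda(\nu):=\int_0^\infty\min\Big\{b-g(z),\ \frac{(\nu-\sigma(z))^+}z\Big\}\,dz\le\nu.$$

*Consequently, $g(z)=b$ whenever $h(z)\ge z$.*

**Proof:** Initially, (a) is an equality, and

$$\Lambda(\nu)=b\nu+\int_\nu^{e\nu}\Big(\frac\nu z-a\Big)dz=\nu.$$

Consider a step with $x>0$. If $g'(z)<b$, then $g(z)<b$ and $\varphi(z)=\psi(z)$. To preserve (a), we need

$$\sigma'\le\sigma+z\psi-\min\{x,yz\}.$$

The term $\sigma-x$ in the definition of $\sigma'$ obeys this bound. If $\psi=y$, the right side equals $\sigma+(yz-x)^+$. Otherwise, $z\psi=(\theta-\sigma)^+$ and the right side is at least $\theta-x$. This proves (a).

For (b), we first note that

$$\sigma'\ge\sigma+z\psi-x,\qquad\sigma'\ge\min\{\theta-x,\ \sigma\}.\tag{10}$$

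The second inequality is immediate, as is the first when $\sigma\ge\theta$. When $\sigma<\theta$, the first follows from $\sigma+z\psi-x=\min\{\theta-x,\ \sigma+yz-x\}$.

Let $\Lambda'$ be the new integral. If $\nu<\theta-x$, then (10) gives $(\nu-\sigma')^+\le(\nu-\sigma)^+$. Since $g'\ge g$, we obtain $\Lambda'(\nu)\le\Lambda(\nu)\le\nu$.

If $\nu\ge\theta-x$, then $z\psi\le(\nu+x-\sigma)^+$. By (10),

$$\frac{(\nu-\sigma')^+}z\le\frac{(\nu+x-\sigma)^+}z-\psi\le\frac{(\nu+x-\sigma)^+}z-\varphi.$$

Also, $b-g'=b-g-\varphi$. Hence $\Lambda'(\nu)\le\Lambda(\nu+x)-x\le\nu$, which proves (b).

Finally, suppose that $h(z)\ge z$ and $g(z)<b$. Since $a+b=1$, part (a) gives $\sigma(z)<0$. By continuity, $\Lambda(0)>0$, contradicting (b). □

The next lemma realizes these functions by a randomized order-up-to rule.

**Lemma 5.2** *Suppose that a random capacity $c\ge0$ satisfies $\Pr(c>z)=g(z)/b$ for all $z>0$. Then one can construct $c'\ge c$ such that*

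$$\Pr(c'>z)=g'(z)/b\ \text{ for all } z>0,\qquad\Pr(c'>c)\le y/b,\qquad\mathbb E(c'-c)=x/b.$$

**Proof:** If $x=0$, take $c'=c$. Otherwise, let $z^*$ be the largest $z>0$ with $g(z)+\psi(z)\ge b$, or zero if there is none. Let $\pi=\lim_{z\downarrow z^*}\psi(z)/b$.

Then $\pi\le y/b$ and $\pi\le\Pr(c\le z^*)$. The latter is an equality if $z^*>0$. Also $\pi>0$, since otherwise $\varphi$ would vanish identically.

If $c\le z^*$, then with probability $\pi/\Pr(c\le z^*)$ raise the capacity to an independent level $Z>z^*$ satisfying

$$\Pr(Z>z)=\frac{\psi(z)}{b\pi}\qquad(z>z^*).$$

In all other cases, put $c'=c$.

For $z>z^*$, we obtain $\Pr(c'>z)=(g(z)+\psi(z))/b=g'(z)/b$. For $0<z\le z^*$, both $\Pr(c'>z)$ and $g'(z)/b$ equal one. The capacity is raised with probability $\pi$, and the expected increase is $\int(g'-g)/b=x/b$. □

**Theorem 5.3** *For one facility with non-binding expansion bounds, $z^{IP}\le\frac e{e-1}z^D$. For every $n\ge2$, the constant is best possible.*

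**Proof:** Starting from $c=0$, apply Lemma 5.2 at each node to the capacity inherited from its parent. Let $c_v$ be the result. By (9) and Lemma 5.1, $c_v\ge r_v$ almost surely.

Let $X_v$ be the increment of $\min\{c_v,R\}$ at $v$, and set $Y_v=1$ when this increment is positive. Since $R\le U_v$, the solution is feasible almost surely. It satisfies $\mathbb E\,X_v\le\bar X_v/b$ and $\mathbb E\,Y_v\le\bar Y_v/b$, which proves the upper bound.

For the lower bound, take two periods with $U_1=U_2=1$ and no allocation costs. In period 1, the requirement is zero, $\alpha=1$ and $\beta=0$. In period 2, the requirement $r$ is uniform on $\{1/S,2/S,\dots,1\}$, with $\alpha=0$ and $\beta=1$. Building $c\in[0,1]$ in period 1 costs $c+\Pr(r>c)\ge1$. Thus $z^{IP}\ge1$.

In (4), take $\bar X_1=1/e$ and $\bar Y_1=1$. A scenario with $r\le1/e$ builds $1/e$ in period 1. A scenario with $r>1/e$ builds $r$ in period 1 with probability $1/(er)$, and otherwise builds $r$ in period 2. All lotteries pay the free first-period set-up. As $S\to\infty$, the cost tends to

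$$\frac1e+\int_{1/e}^1\Big(1-\frac1{er}\Big)dr=1-\frac1e.$$

For $n>2$, append periods without demand. □

To state the $(\ell,S)$ inequalities, let $\hat r_v=\max_{w\in P(v)}r_w$. Let $w^-$ be the parent of $w$, with $\hat r_{w^-}=0$ when $w$ is the root. The inequalities are

$$\sum_{w\in A}X_w+\sum_{w\in P(v)\setminus A}(\hat r_v-\hat r_{w^-})Y_w\ge\hat r_v\qquad\text{for all }v\text{ and }A\subseteq P(v).\tag{11}$$

**Corollary 5.4** *For one facility with non-binding expansion bounds and any $n\ge2$, the linear relaxation of (SCAP) strengthened by (11) has worst-case integrality gap exactly $e/(e-1)$.*

**Proof:** The inequalities are valid for each scenario (Barany et al. 1984), so the relaxed value is at most $z^D$. This gives the lower bound.

They also imply $\sum_{w\in P(v)}\min\{X_w,\hat r_vY_w\}\ge\hat r_v$. For $0<r_v\le\hat r_v$, we have $\min\{X_w,r_vY_w\}\ge(r_v/\hat r_v)\min\{X_w,\hat r_vY_w\}$. Hence (9) holds, and the rounding of Theorem 5.3 applies. □

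The assumption on the bounds cannot be dropped.

**Example**

Take the instance in the proof of Theorem 5.3, with $S$ a multiple of 10, and insert a period between its two periods. The new period has requirement zero and reveals whether $r$ lies in $B=(0.4,0.5]\cup(0.9,1]$. It has $U=1/2$ and $\alpha=0$. Its fixed charge is $1/2$ if $r\in B$, and $1$ otherwise.

An expansion at the node for $B$ has expected cost $0.1$. It saves at most $0.1$, because $\Pr(r\in B\cap(c,c+1/2])\le0.1$ for every $c$. An expansion at the other node also saves no more than it costs. Hence $z^{IP}\ge1$ as before.

In (4), take $\bar Y=0.08$ and $\bar X=0.04$ at the node for $B$, and change the lotteries as follows.

- If $r\in(0.4,0.5]$, build the new lot of size $1/2$ with probability $0.08$, on an event where nothing is built in period 1. This is possible because $1/(er)<0.92$.
- If $r\in(0.9,1]$, build the new lot together with $r-1/2$ units in period 1 with probability $0.08$. On a disjoint event of probability $(1/e-0.08(r-1/2))/r$, build $r$ units in period 1.

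In the remaining outcomes, build $r$ in the last period. The first-period mean is still $1/e$. The probability of a last-period expansion falls by $0.08$ in the first case and by $0.04/r$ in the second. The new lot costs $0.008$, which cancels the first saving. The limiting cost is therefore

$$1-1/e-0.04\ln(10/9)<0.628.$$

Together with Theorem 3.3, this gives $e/(e-1)<1.59<\Gamma(1,n)\le2$ for $n\ge3$. We have not determined the exact value. □
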